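\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Monotone mean-variance portfolio selection and shortfall exponents with execution delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor with wealth $dX_t=\alpha_{t-d}(b\,dt+\sigma dW_t)$ cannot stop at her target, and the variance charges her for overshooting it. We ask how much of the long-run cost of the delay comes from this charge. Let $\lambda=b/\sigma>0$ be constant. The Markowitz variance decays with the horizon at an exponential rate which vanishes as $d\to\infty$. We prove that, if surplus may be discarded, the rate is $\lambda^2/2+(1+o(1))/(2d)$ as $\lambda^2d\to\infty$. The same expansion holds for each fixed moment of the shortfall and for the probability of missing the target. The rates with and without disposal differ for every $d>0$. As $\lambda^2d\to0$ their gap is $d^{-1}\exp(-(I+o(1))/(\lambda^2d))$, where $I$ is the value of a deterministic control problem. When an undelayed asset is also traded, we find the exact threshold above which a very slow asset still improves the rate with disposal.
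\end{abstract}

\tableofcontents

\section{Introduction}

\citet{LM} solved the Markowitz problem with execution delay through a system of Riccati partial differential equations, under a condition on the horizon. Their simulations show two effects. The efficient frontier deteriorates with the delay, and the optimal position does not vanish when the wealth reaches its target. The second effect raises a question about the first. Since the variance treats an overshoot as a loss, does the frontier measure the cost of being slow, or the cost of using the variance?

The tool for separating the two is the \emph{monotone mean-variance} criterion of \citet{MMRT}. It lets the investor set money aside before the variance is computed, which is the \emph{free cash flow} of \citet{CLWZ}. Without delay this option has no value in complete markets \citep{BG} or for continuous prices \citep{SL}. In general it has value when the variance-optimal martingale measure is signed \citep{C,LLP}. For independent returns, \citet{CRS} solve the monotone problem by reducing it to a local optimization. With delay, the pending orders are part of the state, and that reduction does not apply.

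Two methods give explicit solutions of delayed problems. \emph{Predictor feedback} treats quadratic costs \citep{ZX}. \emph{Gaussian duality} treats exponential utility \citep{D25}, including long horizons in a mean-reverting market \citep{D26}. The monotone problem is neither quadratic nor Gaussian, and minimizing the probability of a loss is not even convex. We know of no earlier determination of their long-run rates under delay.\\

\noindent\textbf{Main contributions.} We work with constant coefficients and no initial pending orders. Let $\lambda$ be the risk premium and $\beta=\lambda^2d$. Let $\kappa_M$ be the optimal decay rate of the variance, and $\kappa_p$ that of the $p$-th moment of the shortfall. The case $p=2$ is monotone mean-variance, and $p=0$ is the probability of missing the target.
\begin{enumerate}
\item For each fixed $p\ge0$, we prove that $d\kappa_p=\frac\beta2+\frac12+O(\beta^{-1/4})$ as $\beta\to\infty$, whereas $d\kappa_M\sim\log\beta$ (Theorem \ref{T:long}). A constant position already achieves $\beta/2$. The content of the theorem is that reacting to old prices adds $1/2$ per delay period, whatever $p$, and that no strategy adds more.
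\item We prove that $\kappa_2>\kappa_M$ for every $d>0$, although prices are continuous. We identify the exponential order of the gap as $\beta\to0$ (Theorem \ref{T:short}).
\item With a second, undelayed and imperfectly correlated asset, we compute the limit of $\kappa_2$ as $d\to\infty$. The slow asset contributes to it exactly when its hedged risk premium exceeds that of the fast asset in absolute value (Theorem \ref{T:two}).
\end{enumerate}
We do not obtain a formula for $\kappa_p$ at a fixed delay.\\

\noindent\textbf{Outline of the paper.} Section \ref{S:form} defines the exponents, computes the Markowitz benchmark and explains the constant $1/2$ informally. Section \ref{S:ver} contains the results on long and short delays. Section \ref{S:app} treats efficient frontiers and the market with two assets. The proof for short delays is in the appendix.\\

\noindent\textbf{Notations.} We write $y_\pm=\max(\pm y,0)$ and $y_+^0=1_{y>0}$. The stochastic exponential is $\mathcal E$. The letter $C$ denotes a finite constant which may change from line to line.

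\section{Setting of the problem and heuristic approach}\label{S:form}

Let $W$ be a Brownian motion with augmented filtration $(\F_t)$. Fix $d>0$ and $\lambda=b/\sigma>0$, and consider
\[
dX_t=\alpha_{t-d}(b\,dt+\sigma dW_t),\qquad X_0=x_0,\qquad \alpha=0\text{ on }[-d,0).
\]
A strategy $\alpha$ is admissible if it is progressively measurable and $\E\int_0^T\alpha_t^2dt<\infty$ for all $T$. Put $\theta_t=\sigma\alpha_{t-d}$ and $G_t=X_t-x_0=\int_0^t\theta_s(\lambda ds+dW_s)$. By homogeneity we take the target gain equal to $1$, and define
\[
v_M(T)=\inf_\alpha\E[(1-G_T)^2],\qquad v_p(T)=\inf_\alpha\E[(1-G_T)_+^p],\quad p\ge0.
\]
After time $T$ one may run a shifted strategy multiplied by $(1-G_T)_+$. Hence $v_p(T+T')\le v_p(T)v_p(T')$. Since $v_p\le1$, Fekete's lemma shows that
\[
\kappa_p=\lim_{T\to\infty}-\frac1T\log v_p(T)\in[0,\infty]
\]
exists. By Brownian scaling, $d\kappa_p$ depends only on $p$ and $\beta=\lambda^2d$.

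Given $\F_t$, the variable $1-G_{t+d}$ is Gaussian, with mean and variance
\[
Y_t=1-G_t-\lambda\int_t^{t+d}\theta_sds,\qquad V_t=\int_t^{t+d}\theta_s^2ds.
\]
These processes are adapted, and
\begin{equation}\label{eq:YV}
dY_t=-\lambda\theta_{t+d}\,dt-\theta_t\,dW_t,\qquad dV_t=(\theta_{t+d}^2-\theta_t^2)\,dt.
\end{equation}
The next lemma is a scalar predictor feedback computation in the manner of \citet{ZX}. It serves only as a benchmark, and we claim no novelty for it.

\begin{lemma}\label{L:M}
Let $q=1$ on $[0,d]$ and $q'(t)=\lambda^2q(t-d)$ for $t>d$. Then $v_M(T)=1/q(T)$. The rate $\kappa_M=\lim-\frac1T\log v_M(T)$ is the positive root of $\kappa e^{\kappa d}=\lambda^2$.
\end{lemma}
\begin{proof}
Set $\theta=0$ after $T$ and $P(t)=1/q(T-t)$. The process $P(t)Y_t^2+\int_t^{(t+d)\wedge T}P(s)\theta_s^2ds$ goes from $P(0)$ to $(1-G_T)^2$. By \eqref{eq:YV}, its drift is zero after $T-d$, and before $T-d$ it equals
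\[
P(t+d)\Big(\theta_{t+d}-\frac{\lambda P(t)}{P(t+d)}Y_t\Big)^2.
\]
The feedback which cancels this square gives a linear delay equation, so it is admissible. Thus $v_M(T)=P(0)$. Induction over slices of length $d$ gives $e^{\kappa(t-d)}\le q(t)\le e^{\kappa t}$.
\end{proof}

\begin{lemma}\label{L:dual}
Let $Z\ge0$ be square integrable, with $\E Z=1$ and $\E[ZG_T]=0$ for all admissible strategies. Then $v_2(T)\ge1/\E[Z^2]$. Moreover $\lambda^2/2\le\kappa_2\le\lambda^2$ for every $d$.
\end{lemma}
\begin{proof}
Apply the Cauchy--Schwarz inequality to $1\le\E[Z(1-G_T)_+]$. The choice $Z=\mathcal E(-\lambda W)_T$ gives $\kappa_2\le\lambda^2$. The position $\theta=\lambda/2$ on $[d,T]$ and the bound $(1-x)_+^2\le e^{-2x}$ give $v_2(T)\le e^{-\lambda^2(T-d)/2}$.
\end{proof}

\begin{remark}
Here is a heuristic for long delays; the proofs do not rely on it. A constant position fails when $B_t=\lambda t+W_t$ loses its drift, at an entropy cost of $\lambda^2/2$ per unit time. If $B$ then moves like a Brownian motion, the investor can exploit its long excursions, by slowly raising her position when behind and lowering it when ahead. To defeat her, the level $B_{t+d}$ must be unpredictable at time $t$. This suggests $B_t=\int_{t-d}^tf(t-s)d\widetilde W_s$ with $f(0)=1$ and $f(d)=0$. The additional entropy rate is $\frac12\int_0^d(f')^2$, whose minimum is $1/(2d)$.
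\end{remark}

\section{Verification and asymptotic results}\label{S:ver}

\begin{theorem}[Long delays]\label{T:long}
For every $p\ge0$ there is $\beta_p<\infty$ such that, if $\beta=\lambda^2d\ge\beta_p$,
\[
\frac{\beta+1}2-11\beta^{-1/4}\le d\kappa_p\le\frac{\beta+1}2+\beta^{-1/4}.
\]
\end{theorem}

Since $(1-G_T)_+^p\ge1_{G_T\le0}$, the theorem follows from Propositions \ref{P:strat} and \ref{P:conv}. Until the end of their proofs we take $d=1$, so that $\lambda^2=\beta$, and we set $\eps=\beta^{-1/4}$.

Let $\varphi(x)=\eps\max(-1,\min(x,1))$. Our strategy is
\begin{equation}\label{eq:strat}
\theta_{t+1}=\frac\lambda{\eta_t}\quad(t\ge0),\qquad \eta=1\text{ on }[0,1],\qquad \dot\eta_t=-\varphi(D_t)\eta_t\quad(t>1),
\end{equation}
where $D_t=\eta_tY_t+\eta_t^2V_t-p$. On each slice $[n,n+1]$ the integrand of $dW$ in \eqref{eq:YV} is already known. So \eqref{eq:YV}--\eqref{eq:strat} is a pathwise ordinary differential equation with locally Lipschitz coefficients. As $|\log\eta_t|\le\eps t$, the solution is global and admissible. It does not depend on the horizon.

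\begin{proposition}\label{P:strat}
Fix $p\ge0$. For $\beta$ large enough, the strategy \eqref{eq:strat} satisfies
\[
\E[(1-G_T)_+^p]\le C_{p,\beta}\exp\Big(-\Big(\frac{\beta+1}2-11\eps\Big)T\Big),\qquad T\ge2.
\]
\end{proposition}
\begin{proof}
Let $F_t=\eta_t^{-p}\exp(\eta_tY_t+\eta_t^2V_t/2)$. Since $y_+^p\le C_p\eta^{-p}e^{\eta y}$ for all $\eta>0$,
\begin{equation}\label{eq:chern}
\E[(1-G_{t+1})_+^p\mid\F_t]\le C_pF_t.
\end{equation}
For $t\ge1$ put $s_t=\eta_t\theta_t$ and $k_t=\eta_t^2V_t$. Both $s_t^2$ and $k_t$ lie in $[\beta e^{-2\eps},\beta e^{2\eps}]$. By \eqref{eq:YV} and It\^o's formula,
\begin{align*}
dF/F&=-\big(\beta/2+D\varphi(D)\big)dt-s\,dW,\\
dD&=-\big((D+p+k)\varphi(D)+s^2\big)dt-s\,dW.
\end{align*}
For $\psi\in C^2$, the drift of $F\psi(D)$ is therefore $F\,(\Gamma-\frac\beta2\psi)(D)$, where
\[
\Gamma(x)=-x\varphi(x)\psi(x)-(x+p+k)\varphi(x)\psi'(x)+\tfrac12s^2\psi''(x).
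\]
Set $\beta'=(1+4\eps)\beta$, $y=x^2/(\eps\beta)=\eps^3x^2$ and $g=e^{-y/2}$. Choose $\psi=1+\eps\beta g/\beta'$, so that $1\le\psi\le1+\eps$. Since $x\varphi(x)\ge0$,
\[
\Gamma(x)\le-x\varphi(x)\Big(1-\frac{(x+p+k)g}{\beta'}\Big)-\frac{s^2}{2\beta'}(1-y)g.
\]
For large $\beta$ the first bracket is at least $(1-g)/2$. Indeed, if $|x|\le\eps\beta$ then $x+p+k\le\beta'$. If $|x|>\eps\beta$ then $g\le e^{-|x|/2}$, so that $(x+p+k)g\le\beta'/2$.

Next, $e^{y/2}\ge1+y/2$ gives $(1-y)g\ge1-3(1-g)$. Also $1-6\eps\le s^2/\beta'\le1$. Consequently
\[
\Gamma(x)\le-\tfrac12+3\eps+\tfrac12(1-g)\big(3-x\varphi(x)\big).
\]
If $|x|\ge3/\eps$, the last term is nonpositive. Otherwise $1-g\le y/2\le9\eps/2$, and that term is at most $7\eps$. Thus $\Gamma\le-\frac12+10\eps\le-(\frac12-11\eps)\psi$.

It follows that $e^{((\beta+1)/2-11\eps)t}F_t\psi(D_t)$, $t\ge1$, is a positive supermartingale. Its value at $t=1$ is deterministic. We conclude with \eqref{eq:chern} and $\psi\ge1$.
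\end{proof}

The converse must cover doubling strategies, whose positions vary over many orders of magnitude. We use a Gaussian change of measure while the position is nearly constant, and restart when it is not. The variation of the position pays for the restart. Gaussian measures with a kernel supported in the delay window are the dual objects of \citet{D25}. Bounding an error probability by a change of measure is the sphere-packing idea of information theory; see \citet{PS} for channels with delayed feedback.

Set $r=\frac{\beta+1}2+\eps$ and $L=\beta^{3/10}$.

\begin{lemma}\label{L:key}
Let $\beta$ exceed a sufficiently large absolute constant. For every admissible strategy and every bounded stopping time $S$, there is a stopping time $S'\in[S+1,S+L+1]$ such that
\[
\E\big[e^{r(S'-S)}1_{G_{S'}\le G_S}\mid\F_S\big]\ge1.
\]
\end{lemma}
\begin{proof}
Shift the origin so that $S=0$ and $G_0=W_0=0$. All expectations are conditional on the new $\F_0$, and $\theta$ is $\F_0$-measurable on $[0,1]$. All constants $C$ in this proof are absolute. Let
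\[
\delta^2=8\eps L/\beta=8\beta^{-19/20},\qquad\text{so that}\qquad L\delta\to0,\quad\lambda L^{3/2}\delta^2=8.
\]
Put $A_s=\int_s^{s+1}\theta_tdt$, and note that $V_s-A_s^2=\int_s^{s+1}(\theta_t-A_s)^2dt$. Define
\[
\tau=\inf\{s\ge0:V_s-A_s^2\ge\delta^2A_s^2\}\wedge L,\qquad S'=\tau+1.
\]
If $V_0=0$, then $\tau=0$ and $G_1=0$, and the claim holds. Assume $V_0>0$.

\emph{Step 1: the position before $\tau$.} We work on $\{\tau>0\}\in\F_0$, where $A_0\ne0$. Let $s\le s'\le\tau$ with $s'-s\le1/2$. On the overlap of the two windows, the triangle inequality gives $|A_{s'}-A_s|\le\sqrt2\delta(|A_s|+|A_{s'}|)$. Hence $|A_{s'}-A_s|\le3\delta|A_s|$. Cutting $[0,\tau]$ into at most $2L+1$ pieces of length at most $1/2$, we get
\begin{equation}\label{eq:flat}
\sup_{s\le\tau}\Big|\frac{A_s}{A_0}-1\Big|\le CL\delta,\quad
\int_0^\tau(\theta_s-A_s)^2ds\le CL\delta^2A_0^2,\quad
1\le\frac{V_\tau}{A_\tau^2}\le1+\delta^2.
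\end{equation}
Thus $V_\tau>0$, whether or not $\tau>0$. Let $\zeta=(G_\tau+\lambda A_\tau)/\sqrt{V_\tau}$. Given $\F_\tau$, the variable $G_{\tau+1}/\sqrt{V_\tau}$ has law $N(\zeta,1)$. The standard bound on the Gaussian tail gives
\begin{equation}\label{eq:mills}
\P(G_{\tau+1}\le0\mid\F_\tau)\ge\frac{e^{-\zeta^2/2}}{\sqrt{2\pi}(1+|\zeta|)}.
\end{equation}
From now on we use only $\tau$ and $|\zeta|$. They are unchanged when $\theta$ is divided by $A_0$, so we may assume $A_0=1$ on $\{\tau>0\}$.

\emph{Step 2: change of measure.} Let $\widetilde W=0$ on $[-1,0]$ and
\[
\widetilde W_s=W_s+\int_0^sh_t\,dt,\qquad h_t=\lambda+\widetilde W_t-\widetilde W_{t-1}.
\]
This linear equation has a unique solution. By Gronwall's lemma, $|h_t|$ is bounded on $[0,L]$ by a multiple of $1+\sup_{s\le t}|W_s|$. Under this growth condition $Z=\mathcal E(-\int h\,dW)$ is a martingale \citep[Corollary 3.5.16]{KS}. Under $d\Q=Z_Ld\P$, the process $\widetilde W$ is a Brownian motion on $[0,L]$, and $\log Z_s=-\int_0^sh\,d\widetilde W+\frac12\int_0^sh^2dt$.

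For $t\in[s,s+1]$ let $f_s(t)=\lambda+\widetilde W_s-\widetilde W_{t-1}$, and define
\[
H_s=\int_s^{s+1}f_s(t)^2dt,\qquad m_s=G_s+\lambda A_s-\int_s^{s+1}\theta_tf_s(t)dt.
\]
Then $H_0=\beta$ and $m_0=0$. Since $f_s(s)=h_s$ and $f_s(s+1)=\lambda$, It\^o's formula gives
\[
dH_s=(\beta+1-h_s^2)ds+2\Big(\int_s^{s+1}f_s(t)dt\Big)d\widetilde W_s,\qquad dm_s=(\theta_s-A_s)d\widetilde W_s.
\]
By optional stopping and \eqref{eq:flat},
\begin{equation}\label{eq:ent}
\E_\Q\big[\log Z_\tau+\tfrac12H_\tau\big]=\frac\beta2+\frac{\beta+1}2\E_\Q\tau,\qquad
\E_\Q m_\tau=0,\qquad\E_\Q m_\tau^2\le CL\delta^2.
\end{equation}

\emph{Step 3: the gain at the stopping time.} Drop the index $\tau$ and work in $L^2([\tau,\tau+1])$. Let $f^\perp$ be the component of $f$ orthogonal to $\theta$. Since $\zeta=(m+\langle\theta,f\rangle)/\sqrt V$,
\[
H-\zeta^2=\|f^\perp\|^2-2m\frac{\langle\theta,f\rangle}V-\frac{m^2}V.
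\]
Let $\omega$ be the largest oscillation of $\widetilde W$ over a unit subinterval of $[-1,L]$. Then $\|f-\lambda\|\le\omega$. The reflection principle and a union bound give $\E_\Q\omega^2\le C\log\beta$.

The component of the constant function $1$ orthogonal to $\theta$ has squared norm $1-A^2/V$. On $\{\tau<L\}$ this is at least $\delta^2/2$. Therefore
\[
\|f^\perp\|^2\ge\tfrac\beta2(1-A^2/V)-\omega^2\ge2\eps L\,1_{\tau<L}-\omega^2.
\]
On $\{\tau=0\}$ we have $m=0$. On $\{\tau>0\}$, \eqref{eq:flat} gives $V\ge1/2$ and $|\langle\theta,f\rangle/V-\lambda|\le C(\lambda L\delta+\omega)$. As $m$ is centred,
\[
\big|\E_\Q[m\langle\theta,f\rangle/V]\big|\le C\delta\sqrt L\,\big(\lambda L\delta+\sqrt{\log\beta}\big)\le C.
\]
Altogether,
\begin{equation}\label{eq:gain}
\E_\Q[H-\zeta^2]\ge2\eps L\,\Q(\tau<L)-C\log\beta.
\end{equation}
Moreover $|\zeta|\le\sqrt2|m|+\lambda+\omega$, so $\E_\Q\log(1+|\zeta|)\le C\log\beta$.

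\emph{Step 4: conclusion.} Use \eqref{eq:mills}, pass to $\Q$ and apply Jensen's inequality. With \eqref{eq:ent} and \eqref{eq:gain}, this yields
\begin{align*}
\log\E\big[e^{r(\tau+1)}1_{G_{\tau+1}\le0}\big]
&\ge\E_\Q\big[r(\tau+1)-\log Z_\tau-\zeta^2/2\big]-C\log\beta\\
&\ge\eps\E_\Q\tau+\eps L\,\Q(\tau<L)-C\log\beta\\
&\ge\eps L-C\log\beta.
\end{align*}
Since $\eps L=\beta^{1/20}$, the last quantity is positive for large $\beta$.
\end{proof}

\begin{proposition}\label{P:conv}
For $\beta$ as in Lemma \ref{L:key}, every admissible strategy satisfies $\P(G_T\le0)\ge e^{-r(T+L+1)}$ for all $T>0$.
\end{proposition}
\begin{proof}
Set $\theta=0$ after $T$. Let $S_0=0$ and $S_{j+1}=S_j'$. By Lemma \ref{L:key},
\[
\Pi_j=e^{rS_j}\prod_{i<j}1_{G_{S_{i+1}}\le G_{S_i}}
\]
is an $(\F_{S_j})$-submartingale. The first index $j^*$ with $S_{j^*}\ge T$ is at most $\lceil T\rceil$, and $S_{j^*}\le T+L+1$. Hence $1\le\E\Pi_{j^*}\le e^{r(T+L+1)}\P(G_T\le0)$.
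\end{proof}

We turn to short delays. Define
\begin{equation}\label{eq:I}
I=\inf\Big\{\frac12\int_0^Su_t^2dt:\ S>0,\quad\dot z_t=u_tz_{t-1},\quad z=1\text{ on }[-1,0],\quad z_S=0\Big\}.
\end{equation}

\begin{theorem}[Strict gap and short delays]\label{T:short}
For every $d>0$ we have $\kappa_2>\kappa_M$. Moreover
\[
\lim_{\beta\to0}\beta\log\big(d\kappa_2-d\kappa_M\big)=-I,\qquad\text{and}\qquad\frac1{72}\le I\le6-4\sqrt2.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{A}.
\end{proof}

For fixed $\lambda$, the two exponents thus agree to all orders in $d$ without being equal. The constant $I$ arises as follows. With $d=1$, the stationary Markowitz feedback makes $R_t=e^{\kappa_Mt}Y_t$ solve
\begin{equation}\label{eq:R}
dR_t=-\lambda R_{t-1}dW_t.
\end{equation}
This is the singular delay equation studied by \citet{S}. Unlike a geometric Brownian motion, it changes sign; see \citet{AB} on such oscillations. A negative value is a predicted overshoot, and $I$ is the least energy with which the noise can produce one.

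\section{Applications to monotone mean-variance portfolio selection}\label{S:app}

\subsection{One delayed asset}

Fix $c>x_0$ and $T>d$. Let $\Sigma_M(T)$ be the infimum of $\Var(X_T)$ subject to $\E X_T=c$. Let $\Sigma_+(T)$ be the infimum of $\Var(X_T-\Delta)$ subject to $\E[X_T-\Delta]=c$, where the investor also chooses a square integrable $\F_T$-measurable amount $\Delta\ge0$ to set aside.

\begin{corollary}
For every $d>0$,
\[
\Sigma_+(T)=\frac{v_2(T)}{1-v_2(T)}(c-x_0)^2,\qquad
\lim_{T\to\infty}\frac1T\log\frac{\Sigma_M(T)}{\Sigma_+(T)}=\kappa_2-\kappa_M>0.
\]
For fixed $\lambda$, this limit tends to $\lambda^2/2$ as $d\to\infty$.
\end{corollary}
\begin{proof}
The first identity is the usual link with the monotone Sharpe ratio \citep{C}. Indeed, $v_2(T)$ is the infimum of $\E[(1-\xi)^2]$ over the cone of variables $\xi=G_T-\Delta$. As $v_2(T)\le v_M(T)<1$, only those with $\E\xi>0$ matter. For them $\min_{s\ge0}\E[(1-s\xi)^2]=x/(1+x)$, with $x=\Var(\xi)/(\E\xi)^2$. The same argument links $\Sigma_M$ to $v_M$. The rest follows from Lemma \ref{L:M} and Theorems \ref{T:long} and \ref{T:short}.
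\end{proof}

This answers the question of the introduction. Without delay, both variances decay at the rate $\lambda^2$. A very long delay takes all of this rate from the Markowitz investor. Half of the loss is due to the delay, and half to the penalty on overshooting.

\subsection{One delayed asset and one undelayed asset}

We now take the second market of \citet{LM},
\[
dX_t=\alpha^1_t\sigma_1(\lambda_1dt+dW^1_t)+\alpha^2_{t-d}\sigma_2(\lambda_2dt+dW_t^2),\qquad\langle W^1,W^2\rangle_t=\rho t.
\]
Here $\sigma_1,\sigma_2>0$, $|\rho|<1$, there are no initial pending orders, and the filtration is generated by $(W^1,W^2)$. The exponents are defined as before. The risk premium of the slow asset, once hedged with the fast one, is
\[
\mu=\frac{\lambda_2-\rho\lambda_1}{\sqrt{1-\rho^2}}.
\]

\begin{theorem}\label{T:two}
In this market,
\[
\lim_{d\to\infty}\kappa_M=\lambda_1^2,\qquad
\lim_{d\to\infty}\kappa_2=\max\Big(\lambda_1^2,\frac{\lambda_1^2+\mu^2}2\Big).
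\]
The two limits differ if and only if $|\mu|>|\lambda_1|$.
\end{theorem}
\begin{proof}
Write $W^2=\rho W^1+\sqrt{1-\rho^2}\,W^\perp$ and $\Lambda=\lambda_1^2+\mu^2$. The attainable gains are
\[
dG_t=\vartheta_t(\lambda_1dt+dW^1_t)+\theta_t(\mu\,dt+dW_t^\perp),
\]
with $\vartheta$ adapted and $\theta$ delayed.

Repeat the proof of Lemma \ref{L:M}, with $\mu$ in place of $\lambda$ in $Y$, and with $q(0)=1$ and $q'(t)=\lambda_1^2q(t)+\mu^2q(t-d)1_{t>d}$. The drift acquires the additional square $P(t)(\vartheta_t-\lambda_1Y_t)^2$, and again $v_M=1/q$. Comparison with exponential solutions gives $\kappa_M=\lambda_1^2+\mu^2e^{-\kappa_Md}$. The first limit follows.

The strategy $\vartheta=\lambda_1(1-G)$, $\theta=0$ gives $\kappa_2\ge\lambda_1^2$. The constant position $(\lambda_1,\mu)/2$ gives $\kappa_2\ge\Lambda/2$, as in Lemma \ref{L:dual}.

For the converse we build a density on $[0,d]$ which corrects the drift of the slow asset only along typical paths. Let $s(t)$ be the probability that a planar Brownian motion stays in the centred ball of radius $d^{2/3}$ up to time $t$. Then $s$ decreases, and $s(d)\to1$ as $d\to\infty$. Put $\mathbf W=(W^1,W^\perp)$ and
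\[
k(t)=\big(\lambda_1,\mu/s(t)\big),\qquad\widehat W_t=\mathbf W_t+\int_0^tk(u)du.
\]
Let $\tau$ be the exit time of $\widehat W$ from the ball, capped at $d$. Set $h_t=k(t)$ for $t<\tau$ and $h_t=(\lambda_1,0)$ afterwards. Let $Z=\mathcal E(-\int h\cdot d\mathbf W)$ and $d\Q=Z_d\,d\P$.

Under $\Q$, the process $\mathbf W+\int h\,dt$ is a Brownian motion, and it equals $\widehat W$ up to $\tau$. Thus $\Q(\tau>t)=s(t)$ for $t<d$, and the second coordinate of $h_t$ has mean $\mu$. Hence $\E[Z_dG_d]=0$ whenever $\theta$ is deterministic on $[0,d]$.

Since $1/s$ is monotone, integration by parts gives $|\int_0^\tau k\cdot d\widehat W|\le Cd^{2/3}$ for large $d$. Therefore $\log Z_\tau\le\Lambda\tau/(2s(d)^2)+Cd^{2/3}$, and
\[
\E[Z_d^2]=\E_\Q\big[Z_\tau e^{\lambda_1^2(d-\tau)}\big]\le\exp\Big(d\max\Big(\lambda_1^2,\frac\Lambda{2s(d)^2}\Big)+Cd^{2/3}\Big).
\]
Now multiply the independent copies of $Z_d$ built on the slices $[jd,(j+1)d]$, $j<n$. On each slice $\theta$ is $\F_{jd}$-measurable, so the product is orthogonal to every $G_{nd}$. The argument of Lemma \ref{L:dual} gives $\kappa_2\le d^{-1}\log\E[Z_d^2]$, and we let $d\to\infty$.
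\end{proof}

\begin{remark}
For $\lambda_1=\lambda_2\neq0$, the case simulated by \citet{LM}, we have $\mu^2=\lambda_1^2(1-\rho)/(1+\rho)$. An arbitrarily slow asset then keeps a positive share of the monotone exponent exactly when $\rho<0$.
\end{remark}

\appendix
\section{Proof of Theorem \ref{T:short}}\label{A}

We take $d=1$ and write $\kappa=\kappa_M$, so that $\kappa=\beta e^{-\kappa}$. The proof has three parts:
\begin{enumerate}
\item represent \eqref{eq:R}, slice by slice, as a continuous image of Brownian paths;
\item improve the Markowitz strategy by discarding predicted overshoots;
\item turn the solution of \eqref{eq:R} into a positive density for Lemma \ref{L:dual}.
\end{enumerate}
For a process $R$ we use throughout
\begin{equation}\label{eq:U}
U_t=\beta\int_t^{t+1}e^{-\kappa s}R_{s-1}^2ds,\qquad dU_t=e^{-\kappa t}(\kappa R_t^2-\beta R_{t-1}^2)dt.
\end{equation}

\subsection{Representation on slices}

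We first bound $I$. The constant control $u=\sqrt2-2$ gives $z_2=1+2u+u^2/2=0$, so $I\le6-4\sqrt2<1$. Suppose next that $\int u^2\le1/36$. Then $z_t/z_n\in[1/2,3/2]$ on every slice $[n,n+1]$, by induction: the previous slice gives $0<z_{t-1}\le3z_n$, whence $|z_t-z_n|\le z_n/2$. So $z$ never vanishes, and $I\ge1/72$.

For $0<\delta<1/2$, let $\mathcal K_\delta$ be the compact set of Lipschitz functions $a$ on $[0,1]$ with $a(0)=0$ and $(1-\delta)^2\le\dot a\le(1+\delta)^2$. Let $w=(w_0,\dots,w_{k-1})$ be continuous paths on $\R_+$ starting at $0$, with the locally uniform topology. Define $z=z[a,w]$ on $[0,k]$ by
\[
z_t=1+w_0(a(t)),\qquad z_{n+t}=z_n+w_n\Big(\int_0^tz_{n-1+s}^2ds\Big),\qquad t\in[0,1],\ 1\le n<k.
\]
The map $(a,w)\mapsto z[a,w]$ is continuous.

Call $R$ \emph{calm at $n$} if $R_n\ne0$ and $|R_t/R_n-1|\le\delta$ on $[n-1,n]$. Suppose this holds and $R$ then follows \eqref{eq:R}. On each slice, given the past, $R$ is a Brownian motion run with a known clock. Hence, given $\F_n$,
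\begin{equation}\label{eq:rep}
R_{n+\cdot}/R_n\ \text{has the law of}\ z[a,\lambda\mathbf w],\qquad a(t)=\int_0^t(R_{n-1+s}/R_n)^2ds.
\end{equation}
Here $a\in\mathcal K_\delta$, and $\mathbf w$ consists of $k$ independent Brownian motions.

Let $J(w)=\frac12\sum_n\int_0^\infty\dot w_n^2$, with $J=\infty$ off the Cameron--Martin space. We use Schilder's theorem \citep[Theorems 5.2.3 and 4.6.1]{DZ}. It states that, as $\beta=\lambda^2\to0$, the quantity $\beta\log\P(\lambda\mathbf w\in O)$ has lower limit at least $-\inf_OJ$ for open $O$, and upper limit at most $-\inf_OJ$ for closed $O$.

We need two links between $J$ and \eqref{eq:I}.
\begin{itemize}
\item[(a)] If $J(w)<\infty$, then $z[a,w]$, extended by $1$ on $[-1,0]$, solves $\dot z_t=u_tz_{t-1}$ with $\frac12\int u^2\le(1+\delta)^2J(w)$. To see this, take $u=\dot w_0(a)\dot a$ on the first slice. On slice $n$ take $u_t$ equal to $z_{t-1}$ times $\dot w_n$ evaluated at the clock. Then change variables.
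\item[(b)] A solution of $\dot z_t=u_tz_{t-1}$ on $[0,k]$ with history $1$ equals $z[\mathrm{id},w]$ for some $w$ with $J(w)\le\frac12\int u^2$. Indeed, $|z_{t'}-z_t|^2\le\int_t^{t'}z_{s-1}^2ds\int_t^{t'}u_s^2ds$. So on each slice $z$ is a function of the clock, with at most the stated energy. Extend this function by a constant.
\end{itemize}

\subsection{Lower bound on the gap}

Fix $\eps>0$. Take a nearly optimal control in \eqref{eq:I}, up to the first zero of $z$. Prolong it by a small negative constant for one unit of time, and by $0$ afterwards. By (b), we obtain an integer $k$ and paths $w^*$ with $J(w^*)\le I+\eps$ and $z[\mathrm{id},w^*]_k<0$. By continuity, there are $\delta,\gamma>0$ and open sets $O_-\ni w^*$ and $O_+\ni0$ such that
\[
\pm z[a,w]_k>\gamma\qquad\text{for all }a\in\mathcal K_\delta,\ w\in O_\pm.
\]
These choices do not depend on $\beta$. Put $\ell=k+2$.

Let $R=0$ on $[-1,0)$ and $R_0=1$. Let $R$ follow \eqref{eq:R}, except that it is replaced by its positive part at each positive multiple of $\ell$. Use the admissible position $\theta_t=\lambda e^{-\kappa t}R_{t-1}$. By \eqref{eq:YV}, $e^{-\kappa t}R_t-Y_t$ starts at $0$ and changes only by upward jumps. Hence, with $M_t=e^{-\kappa t}R_t^2+U_t$,
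\begin{equation}\label{eq:v2M}
v_2(t+1)\le\E[e^{-2\kappa t}R_t^2+V_t]\le e^{-\kappa t}\,\E M_t.
\end{equation}
By \eqref{eq:U}, $M$ is a martingale between the multiples of $\ell$. At such a multiple $n$ it drops by $e^{-\kappa n}(R_{n-})_-^2$.

Let $n$ be a multiple of $\ell$, and put $\Theta_n=R_n^2+\beta\int_{n-1}^nR_s^2ds\ge e^{\kappa n}M_n$. We claim that
\begin{equation}\label{eq:drop}
\E\big[(R_{(n+\ell)-})_-^2\mid\F_n\big]\ge\pi\,\Theta_n,\qquad\pi=\gamma^2\pi_1\pi_2/128,
\end{equation}
where $\pi_1=\P(\lambda\sup_{[0,25]}|W|\le\delta/8)$ and $\pi_2=\min_\pm\P(\lambda\mathbf w\in O_\pm)$. By homogeneity we may assume $\Theta_n=1$. We condition successively at the times $n$, $n+1$ and $n+2$.

On the first slice, $R_{n+1}$ is Gaussian with second moment $1$ and fourth moment at most $3$. The Paley--Zygmund inequality gives $|R_{n+1}|\ge1/2$ with probability at least $3/16$. By Doob's inequality, $\sup_{[n,n+1]}|R|>5$ has probability at most $1/16$. So with probability at least $1/8$, we have $|R_{n+1}|\ge1/2$ and $|R|\le5$ on this slice.

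In that case, with probability at least $\pi_1$, the process stays within $\delta/8$ of $R_{n+1}$ on the second slice. It is then calm at $n+2$, and $|R_{n+2}|\ge1/4$.

Finally apply \eqref{eq:rep}, with $O_-$ if $R_{n+2}>0$ and with $O_+$ otherwise. With probability at least $\pi_2$ we get $R_{(n+\ell)-}\le-\gamma/4$. This proves \eqref{eq:drop}.

It follows that $\E M_{n+\ell}\le(1-\pi e^{-\kappa\ell})\E M_n$. By \eqref{eq:v2M},
\[
\kappa_2-\kappa\ge\pi e^{-\kappa\ell}/\ell.
\]
Wiener measure has full support, so $\pi>0$ for every $\beta$. This is the strict inequality. As $\beta\to0$ we have $\kappa\to0$ and $\pi_1\to1$, and Schilder's theorem gives $\liminf\beta\log\pi_2\ge-I-\eps$. Since $\eps$ is arbitrary, $\liminf\beta\log(\kappa_2-\kappa)\ge-I$.

\subsection{Upper bound on the gap}

Fix $K>2$, $0<\delta<1/2$ and an integer $\ell\ge32K^4/\delta^2$. Let $\beta\le1$. Constants may now depend on $K,\delta,\ell$, but not on $\beta$.

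Let $R=1$ on $[-1,0]$. On each slice $[n,n+1]$, let $R$ follow \eqref{eq:R} until $R_t/R_n$ leaves $(1/K,K)$, and freeze it from then until $n+1$. Let $E_n$ be the event that this exit occurs. Then $R>0$, and $R_s\le K^3R_t$ for $t-1\le s\le t$. Define
\[
\nu_t=\lambda\frac{R_{t-1}}{R_t}1_{\{R\text{ is frozen at }t\}},\qquad N=\mathcal E\Big(-\int\nu\,dW\Big),\qquad Z=NR.
\]
The processes $N$ and $R$ move at disjoint times, so
\[
dZ_t=-\lambda N_tR_{t-1}dW_t=-\lambda\frac{R_{t-1}}{R_t}Z_tdW_t.
\]
Thus $N$ and $Z$ are positive martingales with volatility at most $\lambda K^3$. For every admissible strategy,
\[
\E[Z_TG_T]=\lambda\int_0^T\E\big[\theta_t(Z_t-N_tR_{t-1})\big]dt=0,
\]
as one sees by conditioning on $\F_{t-1}$. So Lemma \ref{L:dual} applies to $Z_T$.

Let $f(t)=\E[e^{-\kappa t}Z_t^2+N_t^2U_t]$. By \eqref{eq:U} and It\^o's formula, for almost every $t\in[n,n+1]$,
\[
0\le f'(t)=\E[\nu_t^2N_t^2U_t]\le K^{12}e^{-\kappa t}\,\E[Z_t^21_{E_n}].
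\]
Suppose that $\P(E_n\mid\F_{n-\ell})\le\bar\pi$ for all $n\ge\ell$. The conditional moment of order $2/\delta$ of $Z_t/Z_{n-\ell}$ is at most $C$. H\"older's inequality then gives
\[
f(n+1)-f(n)\le C\bar\pi^{1-\delta}f(n-\ell)\le C\bar\pi^{1-\delta}f(n).
\]
Since $v_2(n)\ge e^{-\kappa n}/f(n)$, we obtain
\begin{equation}\label{eq:gap}
\kappa_2-\kappa\le C\bar\pi^{1-\delta}.
\end{equation}

It remains to find $\bar\pi$. We follow the usual scheme for small-noise exit problems; see \citet{Lip} for delay equations. Given $\F_{j-1}$, the martingale $R/R_{j-1}$ has quadratic variation at most $\beta K^4$ on $[j-1,j]$. If it stays within $\delta/4$ of $1$, then $R$ is calm at $j$. By the exponential martingale inequality, calmness fails with conditional probability at most $2\exp(-\delta^2/(32K^4\beta))$. So, given $\F_{n-\ell}$, it fails at all of $n-\ell+1,\dots,n$ with probability at most $2^\ell e^{-1/\beta}$.

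Let $\mathcal X$ be the set of $w=(w_0,\dots,w_{\ell-1})$ for which some $a\in\mathcal K_\delta$, some integer $0\le i<\ell$ and some $t\in[i,i+1]$ satisfy
\[
z_t\le z_i/K\quad\text{or}\quad z_t\ge Kz_i,\qquad z=z[a,w].
\]
This set is closed, because $\mathcal K_\delta$ is compact. After a calm time, $R$ follows \eqref{eq:R} until its next exit. By \eqref{eq:rep} and a union bound we may therefore take
\[
\bar\pi=2^\ell e^{-1/\beta}+\ell\,\P(\lambda\mathbf w\in\mathcal X).
\]

Let $w\in\mathcal X$ have $J(w)<\infty$, and let $u$ be the control from (a). At the first exit, $z_i>0$ and $z_t$ equals $z_i/K$ or $Kz_i$. Multiply $u$ on $[i,t]$ by $K/(K-1)$ in the first case, and by $-1/(K-1)$ in the second. This leaves $z_{s-1}$ unchanged for $s\le t$, so the new path vanishes at $t$. Consequently
\[
I\le(1+\delta)^2\Big(\frac K{K-1}\Big)^2J(w).
\]
Schilder's theorem, the bound $I<1$ and \eqref{eq:gap} now give
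\[
\limsup_{\beta\to0}\beta\log(\kappa_2-\kappa)\le-\frac{1-\delta}{(1+\delta)^2}\Big(1-\frac1K\Big)^2I.
\]
Letting $\delta\to0$ and $K\to\infty$ completes the proof. \qed

\end{document}
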